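\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[A short proof for two-regime irreversible investment]{A Short Proof of the Stationary Mean-Field Equilibrium Theorem for Irreversible Investment with Two Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
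We consider the stationary mean-field model of A\"id, Basei and Ferrari. Firms invest irreversibly, pay quadratic operating costs, and sell at a price determined by a two-state Markov chain and by long-run aggregate production. Assuming that the discount rate exceeds both squared volatilities, we give a short self-contained proof of their main theorem: the equilibrium exists and is unique, investment is of barrier type, and firm size has an explicit stationary density with a Pareto tail. Both optimality and consistency are expressed through expected suprema of the uncontrolled capacity process. Existence then follows from the intermediate value theorem, and uniqueness from splitting the suprema at the first change of regime. No optimal stopping problem, free-boundary regularity or recurrence theorem is needed.
\end{abstract}

\maketitle

\noindent\textbf{Keywords}: stationary mean-field equilibrium; irreversible investment; regime switching; first-order conditions; time reversal.

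\smallskip
\noindent\textbf{MSC2020 subject classification}: 49N80, 91A16, 93E20.

\section{Introduction}

We revisit the long-run equilibrium of an industry whose firms can add capacity but cannot remove it. Capacity depreciates and is hit by Brownian shocks, while a two-state Markov chain drives the volatility and the demand curve. In each regime, the price is a decreasing function of the stationary mean capacity in that regime. The model is due to \citet{ABF}, henceforth ABF.\footnote{All numbering and all comments on ABF refer to the arXiv version of May 2023. We have not consulted the text of the journal version.} Their Theorem~2.4 states that the model has exactly one stationary equilibrium, and describes its investment rule and its distribution of firm sizes. Our purpose is to prove the whole of that theorem by simpler means.

\medskip
\noindent\textbf{Mathematical results.}
ABF solve the firm's problem through an optimal stopping problem, whose regularity is obtained by adapting \citet{FR}, and a verification theorem for the dynamic programming equation. They find the stationary law from a positive recurrence theorem, the characterization of \citet{DK}, and a sign analysis of the candidate density. The equilibrium is then obtained from the implicit function theorem, comparison of reflected diffusions, and Brouwer's theorem.

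We take the pair of barriers $a=(a_1,a_2)$ as the unknown. Let $Y$ be the uncontrolled capacity started from one, $\eps$ the regime, $\rho$ the discount rate and $c$ the coefficient of the operating cost. The proof rests on the two quantities
\[
F_i(a)=2c\,\E_i\int_0^\infty e^{-\rho t}Y_t^2\sup_{s\le t}\frac{a_{\eps_s}}{Y_s}\,dt,
\qquad
m_i(a)=\E_i\sup_{t\ge0}a_{\eps_t}Y_t .
\]
The first is the marginal operating cost at the barrier, and by concavity it decides whether the barrier policy is optimal. The second is, by time reversal, the stationary mean capacity in regime $i$. Both are homogeneous in $a$, so existence is a question about the single ratio $a_1:a_2$. Splitting both suprema at the first switch of $\eps$ gives a sign rule, Lemma~\ref{lem:sign}, from which uniqueness follows in a few lines. The closed-form expressions play no part in existence or uniqueness, and each is checked by one application of It\^o's formula. Only textbook stochastic calculus is used without proof.

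The argument also gives slightly more than the original statement. The lower bound on the discount rate is halved, the hypothesis $\theta_2<-1$ on the tail exponent turns out to hold automatically, and the conditions on the demand parameters are relaxed. Two further points are settled along the way. First, the uniqueness argument in Section~4.3 of ABF applies to equilibria that are ordered coordinatewise. Monotonicity alone cannot exclude unordered ones, since the order-reversing map $(Q_1,Q_2)\mapsto(1/Q_2,1/Q_1)$ fixes a whole hyperbola. The sign rule excludes them. Second, one barrier can be zero under the hypotheses of ABF (Remark~\ref{rem:zero}). We cover this case and determine when it occurs.

\medskip
\noindent\textbf{Related literature.}
The theorem and the form of the explicit solutions are due to ABF, and we know of no other proof of the theorem. Investment with regime-dependent thresholds was studied earlier by \citet{GMM}. Our treatment of the firm follows the first-order approach of \citet{Bertola}, \citet{Bank} and \citet{RS}. In particular, our equation for positive barriers is a two-state form of the representation of \citet{BEK}, which \citet{Ferrari} used to characterize free boundaries for diffusions. We solve the equation directly and do not use the representation theorem. The decomposition of a control into its level passage times is taken from \citet{BK}.

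Writing a stationary reflected process as a time-reversed supremum goes back to \citet{Loynes}; see \citet{Ivanovs} for Markov-modulated Brownian motion. Deducing uniqueness from off-diagonal monotonicity is a classical idea, known in economics as gross substitutability; see \citet{MR} and \citet{More}. What we add is the observation that suitable linear transforms of $F$ and $m$ both have this property, and that together they determine the equilibrium. The uniqueness argument of ABF is inspired by \citet{LW}. Related stationary games of singular control with a scalar interaction, for which any two values are ordered, are solved in \citet{CDF} and \citet{DFT}.

\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:model} recalls the model and states the theorem. Section~\ref{sec:proof} proves it in three steps. The two closed-form expressions are verified in Appendix~\ref{app}.

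\section{The Model and the Main Result}\label{sec:model}

Let $B$ be a Brownian motion and $\eps$ an independent right-continuous Markov chain on $\{1,2\}$, with generator and invariant law
\[
P=\begin{bmatrix}-p_1&p_1\\ p_2&-p_2\end{bmatrix},
\qquad
\pi=\Big(\frac{p_2}{p_1+p_2},\frac{p_1}{p_1+p_2}\Big),
\qquad p_1,p_2>0 .
\]
We use the usual augmentation of the filtration of $(B,\eps)$, and write $\PP_i$, $\E_i$ when $\eps_0=i$. Whenever $i$ is a regime, $j$ denotes the other one. Fix positive constants $\delta,\sigma_1,\sigma_2,\rho,c,\kappa$, and put $\beta:=\rho+\delta$, $\bar\sigma:=\max\{\sigma_1,\sigma_2\}$ and
\[
Y_t:=\exp\Big(\int_0^t\sigma_{\eps_s}dB_s-\int_0^t\big(\delta+\tfrac12\sigma_{\eps_s}^2\big)ds\Big).
\]

A \emph{control} is an adapted, nondecreasing, c\`adl\`ag process $I$ with $I_{0-}=0$. Given the initial capacity $x>0$, the capacity at time $t$ is
\[
X^I_t:=Y_tC^I_t,\qquad C^I_t:=xe^{I_t},\qquad C^I_{0-}=x .
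\]
Thus $dX^I_t=-\delta X^I_tdt+\sigma_{\eps_t}X^I_tdB_t+Y_t\,dC^I_t$. The amount invested, $Y_t\,dC^I_t$, is what ABF denote by $X^I_t\circ dI_t$. The set $\mathcal A$ of \emph{admissible} controls consists of those for which
\[
\lim_{t\to\infty}e^{-\rho t}\E_i\big[(X^I_t)^2\big]=0,
\qquad
\E_i\int_{[0,\infty)}e^{-\rho t}\big((X^I_t)^2dt+Y_t\,dC^I_t\big)<\infty .
\]
At prices $\eta=(\eta_1,\eta_2)$, the firm's profit is
\[
J(I;\eta):=\E_i\Big[\int_0^\infty e^{-\rho t}\big(\eta_{\eps_t}X^I_t-c(X^I_t)^2\big)dt-\kappa\int_{[0,\infty)}e^{-\rho t}Y_t\,dC^I_t\Big].
\]
Prices depend on aggregate production $Q\in(0,\infty)^2$ through
\[
\eta_i(Q):=\varphi_i+\zeta_iQ_i^{-\alpha},\qquad \varphi_i\ge0,\quad\zeta_i>0,\quad\alpha>0 .
\]
The following condition is in force throughout.

\begin{assumption}\label{ass}
$\rho>\bar\sigma^2$.
\end{assumption}

\begin{definition}\label{def}
A pair $(I^\star,Q^\star)\in\mathcal A\times(0,\infty)^2$ is a \textbf{stationary mean-field equilibrium} for the initial state $(x,i)$ if:
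\begin{itemize}
\item[(i)] $I^\star$ maximizes $J(\,\cdot\,;\eta(Q^\star))$ over $\mathcal A$;
\item[(ii)] $(X^{I^\star},\eps)$ has a stationary distribution, and a pair $(X_\infty,\eps_\infty)$ with that distribution satisfies $Q^\star_n=\E[X_\infty\mid\eps_\infty=n]$ for $n=1,2$.
\end{itemize}
\end{definition}

Set $\phi_i(\theta):=\frac12\sigma_i^2\theta^2+(\delta+\frac12\sigma_i^2)\theta-p_i$, and let $\theta_2$ be the largest negative root of $\phi_1\phi_2-p_1p_2$.

\begin{theorem}[Existence, uniqueness and structure]\label{thm}
Under Assumption~\ref{ass}, one has $\theta_2<-1$, and for each initial state there is exactly one stationary mean-field equilibrium $(I^\star,Q^\star)$. It has the following properties, where $\eta^\star:=\eta(Q^\star)$.
\begin{itemize}
\item[(i)] There is $a^\star\in[0,\infty)^2\setminus\{0\}$ such that, with $\ln0=-\infty$,
\[
I^\star_t=0\vee\sup_{0\le s\le t}\Big(\ln\frac{a^\star_{\eps_s}}{x}+\int_0^s\big(\delta+\tfrac12\sigma^2_{\eps_u}\big)du-\int_0^s\sigma_{\eps_u}dB_u\Big).
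\]
This is the least control that keeps $X^I_t\ge a^\star_{\eps_t}$ for all $t$. Neither $a^\star$ nor $Q^\star$ depends on the initial state. At the prices $\eta^\star$, the pair $a^\star$ is the unique solution of system \eqref{eq:foc}, which Proposition~\ref{prop:k} puts in closed form. For positive barriers, this is the nonlinear smooth-fit system \textup{(4.23)} of ABF.
\item[(ii)] The stationary distribution of $(X^{I^\star},\eps)$ is unique, has a Lebesgue density, and is given explicitly by Proposition~\ref{prop:W}. The ratio $\PP(X_\infty\ge y)/y^{\theta_2}$ has a finite positive limit as $y\to\infty$.
\item[(iii)] $a^\star_i>0$ if and only if $\eta^\star_i>\kappa\beta$. In particular, both barriers are positive if $\min\{\varphi_1,\varphi_2\}\ge\kappa\beta$.
\end{itemize}
\end{theorem}

Theorem~2.4 of ABF consists of existence, uniqueness, (i) and (ii), under the further hypotheses $\rho>2\bar\sigma^2$, $\theta_2<-1$, $\alpha<1$, $p_i<1$ and $\varphi_i>\beta$.

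\section{Equilibrium Construction and Proof of Theorem~\ref{thm}}\label{sec:proof}

The proof has three steps.
\begin{enumerate}
\item \textbf{First step} (Section~\ref{s1}): a condition on $F(a)$ makes the barrier policy the only optimal control.
\item \textbf{Second step} (Section~\ref{s2}): this policy generates the aggregate production $m(a)$.
\item \textbf{Third step} (Section~\ref{s3}): exactly one $a$ satisfies the condition at the prices $\eta(m(a))$.
\end{enumerate}

We use the following elementary facts. The process $e^{\delta t}Y_t$ is a positive martingale with second moment at most $e^{\bar\sigma^2t}$; in particular, $Y_t\to0$ a.s. At a stopping time $\tau$, on $\{\tau<\infty\}$, the process $(Y_{\tau+t}/Y_\tau,\eps_{\tau+t})_{t\ge0}$ has conditionally the law of $(Y,\eps)$ under $\PP_{\eps_\tau}$. We call this the strong Markov property. Finally, $\E[Y_t\mid\eps]=e^{-\delta t}$, so for $\eta\in\R^2$,
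\begin{equation}\label{eq:R}
\E_i\int_0^\infty e^{-\rho t}Y_t\,\eta_{\eps_t}dt=R_i,\qquad R:=(\beta-P)^{-1}\eta .
\end{equation}
This also shows that $(\beta-P)^{-1}$ has positive entries.

For $a\in[0,\infty)^2$, define
\[
N^a_t:=\sup_{s\le t}\frac{a_{\eps_s}}{Y_s},\qquad
I^a_t:=\ln\frac{x\vee N^a_t}{x},\qquad
X^a_t:=X^{I^a}_t=Y_t\,(x\vee N^a_t).
\]
A control keeps $X^I\ge a_\eps$ exactly when $C^I\ge N^a$. Hence $I^a$ is the least such control, and it has the form displayed in Theorem~\ref{thm}(i). We also set
\[
M^a:=\sup_{t\ge0}a_{\eps_t}Y_t,\qquad
m_i(a):=\E_i[M^a],\qquad
F_i(a):=2c\,\E_i\int_0^\infty e^{-\rho t}Y_t^2N^a_t\,dt .
\]

\begin{lemma}\label{lem:rev}
If $\eps_0\sim\pi$, then for each $t\ge0$,
\begin{equation}\label{eq:rev}
(Y_tN^a_t,\ \eps_t)\overset{d}{=}\Big(\sup_{s\le t}a_{\eps_s}Y_s,\ \eps_0\Big).
\end{equation}
Moreover, $\E_i[(X^a_t)^2]=O(e^{\bar\sigma^2t})$. The functions $F_i$ and $m_i$ are finite, continuous, nondecreasing, homogeneous of degree one, and positive for $a\ne0$.
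\end{lemma}

\begin{proof}
Since $\pi_1p_1=\pi_2p_2$, the stationary chain is reversible. So $(B_t-B_{t-s},\eps_{(t-s)-})_{s\le t}$ has the law of $(B_s,\eps_s)_{s\le t}$. This substitution turns $Y_s$ into $Y_t/Y_{t-s}$. It yields \eqref{eq:rev}, because $Y$ is continuous and so the convention at the jump times of $\eps$ does not affect the supremum.

By Doob's inequality, $\E[\sup_{s\le t}Y_s^2]\le4e^{\bar\sigma^2t}$. Together with \eqref{eq:rev} and $\pi_i>0$, this gives the moment bound, and then $F_i<\infty$ by Cauchy--Schwarz. For $q:=1+2\delta/\bar\sigma^2>1$ we have $\frac12\sigma_i^2q(q-1)-\delta q\le0$, so $Y^q$ is a supermartingale. Thus $\PP_i(\sup_tY_t>y)\le y^{-q}$ and $m_i<\infty$. Continuity follows by dominated convergence, and positivity holds because $\eps$ visits both states. Monotonicity and homogeneity are clear.
\end{proof}

\subsection{First step: A first-order condition for the barriers}\label{s1}

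Fix $\eta\in\R^2$ and $a\in[0,\infty)^2$. The marginal value of capacity under the policy $I^a$ is
\[
v(x,i):=\E_i\int_0^\infty e^{-\rho t}Y_t\big(\eta_{\eps_t}-2cY_t(x\vee N^a_t)\big)dt .
\]
Since $N^a_t\ge a_i$ under $\PP_i$, we have
\begin{equation}\label{eq:k}
v(x,i)\le k_i(a,\eta):=R_i-F_i(a),\qquad\text{with equality if }x\le a_i .
\end{equation}
The first-order condition compares this value with the cost of investment:
\begin{equation}\label{eq:foc}
k_i(a,\eta)\le\kappa,\qquad a_i\big(\kappa-k_i(a,\eta)\big)=0,\qquad i=1,2 .
\end{equation}

\begin{prop}\label{prop:opt}
If \eqref{eq:foc} holds, then $I^a$ is the unique maximizer of $J(\,\cdot\,;\eta)$ over $\mathcal A$, for every initial state.
\end{prop}

\begin{proof}
For a control $I$ and $y\ge x$, consider the stopping time $\tau_y:=\inf\{t\ge0:C^I_t>y\}$. Terms evaluated at $\tau_y=\infty$ are read as zero. A change of variables gives
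\begin{equation}\label{eq:layer}
C^I_t-x=\int_x^\infty\one_{\{\tau_y\le t\}}dy,
\qquad
\int_{[0,\infty)}e^{-\rho t}Y_t\,dC^I_t=\int_x^\infty e^{-\rho\tau_y}Y_{\tau_y}dy .
\end{equation}
By the strong Markov property, $\E_i[e^{-\rho\tau_y}Y_{\tau_y}]=\beta\,\E_i\int_{\tau_y}^\infty e^{-\rho t}Y_tdt$. So the second integral in \eqref{eq:layer} has mean $\beta\,\E_i\int_0^\infty e^{-\rho t}(X^I_t-xY_t)dt$. Lemma~\ref{lem:rev} and Assumption~\ref{ass} now show that $I^a\in\mathcal A$.

For $I\in\mathcal A$, put
\[
\Lambda(I):=\E_i\Big[\int_0^\infty e^{-\rho t}Y_t(\eta_{\eps_t}-2cX^a_t)(C^I_t-x)dt-\kappa\int_{[0,\infty)}e^{-\rho t}Y_t\,dC^I_t\Big].
\]
The integrals converge absolutely by Cauchy--Schwarz. Expanding the square, we get
\begin{equation}\label{eq:square}
J(I;\eta)-J(I^a;\eta)=\Lambda(I)-\Lambda(I^a)-c\,\E_i\int_0^\infty e^{-\rho t}(X^I_t-X^a_t)^2dt .
\end{equation}
By \eqref{eq:layer}, Fubini's theorem and the strong Markov property,
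\[
\Lambda(I)=\int_x^\infty\E_i\Big[e^{-\rho\tau_y}Y_{\tau_y}\big(v(X^a_{\tau_y},\eps_{\tau_y})-\kappa\big)\Big]dy .
\]
Hence $\Lambda(I)\le0$, by \eqref{eq:k} and \eqref{eq:foc}.

Now take $I=I^a$ and suppose $\tau_y<\infty$. The process $a_{\eps}/Y$ is at most $y$ before $\tau_y$ and, by right-continuity, at least $y$ at $\tau_y$. Therefore $X^a_{\tau_y}=a_{\eps_{\tau_y}}>0$. At such a point $v=\kappa$, so $\Lambda(I^a)=0$. Thus \eqref{eq:square} is negative unless $X^I=X^a$ almost everywhere, in which case $I=I^a$ by right-continuity.
\end{proof}

We next write $k$ in closed form. Let $a\ne0$ and label the regimes so that $a_1\le a_2$. Put
\[
G_i(\lambda):=\tfrac12\sigma_i^2\lambda(\lambda-1)+(\sigma_i^2-\delta)\lambda-\beta-p_i,
\]
and let $\gamma_-<0<\gamma_+$ be the roots of $G_1$. The quartic $G_1G_2-p_1p_2$ is positive at $0$ and $\pm\infty$ and negative at $\gamma_\pm$, so it has exactly two negative roots $\lambda_1<\lambda_2$. Since $G_i(1)<-p_i$, the equations $G_i(1)L_i+p_iL_j=2c$, $i=1,2$, determine $L_1,L_2$. With $y=x/a_2$, consider
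\begin{equation}\label{eq:u}
\begin{aligned}
u(x,1)&:=\begin{cases}
z_1,&x\le a_1,\\
A_+y^{\gamma_+}+A_-y^{\gamma_-}+\dfrac{2cx}{G_1(1)}+\dfrac{\eta_1+p_1z_2}{\beta+p_1},&a_1<x\le a_2,\\[2mm]
\sum_{n=1}^2D_ny^{\lambda_n}+L_1x+R_1,&x>a_2,
\end{cases}\\
u(x,2)&:=\begin{cases}
z_2,&x\le a_2,\\
-\sum_{n=1}^2p_1^{-1}G_1(\lambda_n)D_ny^{\lambda_n}+L_2x+R_2,&x>a_2 .
\end{cases}
\end{aligned}
\end{equation}
Matching the values and first derivatives of adjacent expressions at the three junctions gives six linear equations for $A_+,A_-,D_1,D_2,z_1,z_2$. If $a_1=0$, we replace the two equations at $a_1$ by $A_-=0$ and $z_1=(\eta_1+p_1z_2)/(\beta+p_1)$.

\begin{prop}\label{prop:k}
This linear system has a unique solution, and $k_i(a,\eta)=z_i$ for $i=1,2$.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For $0<a_1\le a_2$, condition \eqref{eq:foc} therefore says that the six matching equations can be solved with $z_1=z_2=\kappa$. These are the smooth-fit equations of ABF. Their system (4.23), derived for the same ordering of the barriers, is what remains after eliminating $A_+,A_-,D_1,D_2$.

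\subsection{Second step: The stationary distribution as the law of a supremum}\label{s2}

\begin{prop}\label{prop:stat}
For each $a\in[0,\infty)^2$, the Markov process $(X^a,\eps)$ has exactly one stationary distribution on $[0,\infty)\times\{1,2\}$. It is the law of $(M^a,\eps_0)$ when $\eps_0\sim\pi$. In particular, $\E[X_\infty\mid\eps_\infty=i]=m_i(a)$.
\end{prop}

\begin{proof}
Start from any initial law with second marginal $\pi$. We have $X^a_t=(X^a_{0-}Y_t)\vee(Y_tN^a_t)$ and $Y_t\to0$. By \eqref{eq:rev}, $(X^a_t,\eps_t)$ converges in law to $(M^a,\eps_0)$. The limit is stationary because $X^a_t$ depends continuously on its initial value. Every stationary law has second marginal $\pi$, and so equals this limit.
\end{proof}

To compute the law, again let $a\ne0$ and $a_1\le a_2$. Let $\nu_-<0<\nu_+$ be the roots of $\phi_1$. Since $\phi_i(-1)=-\delta-p_i$, we have $\nu_-<-1$. The quartic $\phi_1\phi_2-p_1p_2$ is positive at $-1$ and $\pm\infty$, negative at $\nu_\pm$, and zero at $0$. Its roots are therefore $0$, a root larger than $\nu_+$, and two roots satisfying
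\begin{equation}\label{eq:theta}
\theta_1<\nu_-<\theta_2<-1 .
\end{equation}
For $n=1,2$, define
\[
g(y):=y^{\nu_+}-\Big(\frac{a_1}{a_2}\Big)^{\nu_+-\nu_-}y^{\nu_-},\qquad
w_n:=-\frac{\phi_1(\theta_n)}{p_1},\qquad
d_n:=1-\theta_n\frac{g(1)}{g'(1)} .
\]
Then $w_1<0<w_2$ by \eqref{eq:theta}, and $d_n\ge1$ because $g(1)\ge0$ and $g'(1)>0$. So we may set
\begin{equation}\label{eq:b}
b_1:=\frac{w_2-d_2}{d_1w_2-d_2w_1},\qquad
b_2:=\frac{d_1-w_1}{d_1w_2-d_2w_1}>0,\qquad
b_0:=-\frac{\theta_1b_1+\theta_2b_2}{g'(1)} .
\end{equation}

\begin{prop}\label{prop:W}
The stationary distribution is given by $\PP(X_\infty\le x,\eps_\infty=i)=\pi_iW(x,i)$, where, with $y=x/a_2$,
\begin{align*}
W(x,1)&:=\begin{cases}
0,&x\le a_1,\\
b_0\,g(y),&a_1<x\le a_2,\\
1-b_1y^{\theta_1}-b_2y^{\theta_2},&x>a_2,
\end{cases}\\
W(x,2)&:=\begin{cases}
0,&x\le a_2,\\
1-w_1b_1y^{\theta_1}-w_2b_2y^{\theta_2},&x>a_2 .
\end{cases}
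\end{align*}
It has a density, and $\PP(X_\infty\ge x)\sim(\pi_1+\pi_2w_2)\,b_2\,(x/a_2)^{\theta_2}$ as $x\to\infty$.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For $a_1>0$, this is the distribution function in Corollary~4.7 of ABF. It also gives $m_i(a)=\int_0^\infty(1-W(x,i))dx$ in closed form.

\subsection{Third step: Solving for the barriers}\label{s3}

Each of $F_i$ and $m_i$ increases with both barriers. Subtracting the part that comes from restarting at the first switch reverses the dependence on the other regime's barrier. Define
\[
H_i(a):=(\beta+p_i)F_i(a)-p_iF_j(a),\qquad
K_i(a):=(\delta+p_i)m_i(a)-p_im_j(a).
\]

\begin{lemma}[Sign rule]\label{lem:sign}
$H_i$ and $K_i$ are nondecreasing in $a_i$ and nonincreasing in $a_j$. Moreover, $H_i$ is strictly increasing in $a_i$ and vanishes when $a_i=0$.
\end{lemma}

\begin{proof}
By symmetry, take $i=1$. Let $T$ be the first jump time of $\eps$. Then $\E_1[Y_T]=p_1/(\delta+p_1)$ and $\E_1[e^{-\rho T}Y_T]=p_1/(\beta+p_1)$. The strong Markov property at $T$ gives
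\[
\E_1\sup_{t\ge T}a_{\eps_t}Y_t=\frac{p_1m_2(a)}{\delta+p_1},
\qquad
2c\,\E_1\int_T^\infty e^{-\rho t}Y_t^2\sup_{T\le s\le t}\frac{a_{\eps_s}}{Y_s}\,dt=\frac{p_1F_2(a)}{\beta+p_1}.
\]
Subtracting these from $m_1(a)$ and $F_1(a)$, we obtain
\begin{align*}
\frac{K_1(a)}{\delta+p_1}&=\E_1\Big(a_1\sup_{t<T}Y_t-\sup_{t\ge T}a_{\eps_t}Y_t\Big)^+,\\
\frac{H_1(a)}{2c(\beta+p_1)}&=a_1\,\E_1\int_0^Te^{-\rho t}Y_t^2\sup_{s\le t}\frac1{Y_s}\,dt
+\E_1\int_T^\infty e^{-\rho t}Y_t^2\Big(a_1\sup_{s<T}\frac1{Y_s}-\sup_{T\le s\le t}\frac{a_{\eps_s}}{Y_s}\Big)^+dt .
\end{align*}
Split each supremum after $T$ according to the regime. Both positive parts then have the form
\[
\big(a_1\xi-\max\{a_1\xi_1,a_2\xi_2\}\big)^+=\min\big\{a_1(\xi-\xi_1)^+,\ (a_1\xi-a_2\xi_2)^+\big\},
\]
where $\xi,\xi_1,\xi_2\ge0$ do not depend on $a$. This expression is nondecreasing in $a_1$, nonincreasing in $a_2$, and zero at $a_1=0$. The remaining term of $H_1$ is a positive constant times $a_1$.
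\end{proof}

The next result solves the firm's problem and the equilibrium problem together.

\begin{prop}\label{prop:ncp}
System \eqref{eq:foc} has exactly one solution $a$ in each of the following cases:
\begin{itemize}
\item[(a)] $\eta\in\R^2$ is fixed, and $a$ ranges over $[0,\infty)^2$;
\item[(b)] $\eta=\eta(m(a))$, and $a$ ranges over $[0,\infty)^2\setminus\{0\}$.
\end{itemize}
\end{prop}

\begin{proof}
In either case, write $\eta^a$ for the price vector and put
\[
\Psi_i(a):=\kappa-k_i(a,\eta^a)=\kappa+F_i(a)-\big((\beta-P)^{-1}\eta^a\big)_i .
\]
System \eqref{eq:foc} reads $\Psi_i(a)\ge0$, with equality if $a_i>0$. Multiplying $\Psi$ by $\beta-P$ gives
\begin{equation}\label{eq:key}
(\beta+p_i)\Psi_i(a)-p_i\Psi_j(a)=H_i(a)+\kappa\beta-\eta^a_i .
\end{equation}
The function $F_i=(H_i+p_iF_j)/(\beta+p_i)$ is strictly increasing in $a_i$, and $\eta^a$ is nonincreasing in $a$. Hence $\Psi_i$ is continuous, nondecreasing in $a$, and strictly increasing in $a_i$.

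\smallskip
\emph{1. Existence.} For $r\in[0,1]$, let $e_r:=(r,1-r)$, and let $s_i(r)$ be the least $s$ with $\Psi_i(se_r)\ge0$. In case (a), where $s\ge0$, it equals $(R_i-\kappa)^+/F_i(e_r)$. In case (b), homogeneity of $F$ and $m$ shows that $\Psi_i(se_r)$ increases strictly from $-\infty$ to $+\infty$ on $s>0$, and $s_i(r)$ is its only zero. In both cases $s_i$ is continuous, and $\Psi_i(s_i(r)e_r)=0$ whenever $s_i(r)>0$.

If $s_2(0)\ge s_1(0)$, then $a=s_2(0)e_0$ is a solution. If $s_1(1)\ge s_2(1)$, then $a=s_1(1)e_1$ is a solution. Otherwise $s_1-s_2$ changes sign, so $s_1(r)=s_2(r)$ for some $r$, and $a=s_1(r)e_r$ is a solution.

\smallskip
\emph{2. Uniqueness.} Let $a\ne a'$ be solutions, and write $\Delta f:=f(a)-f(a')$. By symmetry, assume $a_1>a_1'$. Then $\Psi_1(a)=0$, so $\Delta\Psi_1\le0$. The monotonicity of $\Psi_1$ forces $a_2<a_2'$. Hence $\Psi_2(a')=0$ and $\Delta\Psi_2\ge0$. By \eqref{eq:key} and Lemma~\ref{lem:sign},
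\[
\Delta\eta_1\ge\Delta H_1>0,\qquad \Delta\eta_2\le\Delta H_2<0 .
\]
This is impossible in case (a). In case (b), it gives $\Delta m_1<0<\Delta m_2$, because inverse demand is decreasing. Then $\Delta K_1=(\delta+p_1)\Delta m_1-p_1\Delta m_2<0$, contradicting Lemma~\ref{lem:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $Q\in(0,\infty)^2$, let $a(Q)$ be the solution in Proposition~\ref{prop:ncp}(a) at the prices $\eta(Q)$. Let $a^\star$ be the solution in case (b). By Propositions~\ref{prop:opt} and~\ref{prop:stat}, a pair $(I,Q)$ is an equilibrium if and only if
\[
I=I^{a(Q)}\qquad\text{and}\qquad Q=m(a(Q)).
\]
The second equality implies that $a(Q)$ is nonzero and solves case (b). Hence $a(Q)=a^\star$ and $Q=m(a^\star)$. Conversely, $a(m(a^\star))=a^\star$ by uniqueness in case (a). So $(I^{a^\star},m(a^\star))$ is an equilibrium, and it is the only one.

The bound $\theta_2<-1$ is \eqref{eq:theta}. Part (i) follows from the definition of $I^a$ and Propositions~\ref{prop:k} and~\ref{prop:ncp}(a). Part (ii) follows from Propositions~\ref{prop:stat} and~\ref{prop:W}.

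For (iii), evaluate \eqref{eq:key} at $a^\star$. If $a_i^\star>0$, then $\Psi_i=0\le\Psi_j$, so $\eta_i^\star\ge\kappa\beta+H_i(a^\star)>\kappa\beta$. If $a^\star_i=0$, then $a_j^\star>0$ and $\Psi_j=0\le\Psi_i$. Since $H_i(a^\star)=0$, this gives $\eta_i^\star\le\kappa\beta$.
\end{proof}

\begin{remark}\label{rem:zero}
A zero barrier can occur under the hypotheses of ABF. Take $\kappa>1$ and $\beta<\varphi_1<\kappa\beta$, and let $\varphi_2\to\infty$. By \eqref{eq:foc}, $F_i(a^\star)\ge R_i-\kappa\to\infty$. So $\max_ia^\star_i\to\infty$, $m_1(a^\star)\to\infty$ and $\eta_1^\star\to\varphi_1$. By (iii), $a_1^\star=0$ for large $\varphi_2$, and the firm then invests only in regime~2. This is why \eqref{eq:foc} contains an inequality.
\end{remark}

\appendix
\section{Proofs of the closed-form expressions}\label{app}

We use It\^o's formula for $C^1$ functions with a locally Lipschitz derivative. By the occupation times formula, the processes below spend zero Lebesgue time at $a_1$ and $a_2$.

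\begin{proof}[Proof of Proposition~\ref{prop:k}]
Take any solution of the linear system, and let $u$ be given by \eqref{eq:u}. Each $u(\cdot,i)$ is $C^1$ and piecewise smooth on $(0,\infty)$, constant on $(0,a_i]$, and bounded in absolute value by a multiple of $1+x$. By the choice of $\gamma_\pm$, $\lambda_n$, $L$ and $R$, for $x>a_i$ with $x\ne a_2$,
\[
\tfrac12\sigma_i^2x^2u''(x,i)+(\sigma_i^2-\delta)xu'(x,i)-(\beta+p_i)u(x,i)+p_iu(x,j)+\eta_i-2cx=0 .
\]
Apply It\^o's formula to
\[
e^{-\rho t}Y_t\,u(X^a_t,\eps_t)+\int_0^te^{-\rho s}Y_s(\eta_{\eps_s}-2cX^a_s)\,ds .
\]
Investment, whether continuous or by jumps, contributes nothing: it moves $X^a$ only within $(0,a_{\eps_t}]$, where $u'(\cdot,\eps_t)=0$. The process is therefore a local martingale starting at $u(x,i)$. It is a martingale, because the suprema of $Y$ and $1/Y$ over bounded intervals have all moments. By Lemma~\ref{lem:rev} and Cauchy--Schwarz, its first term tends to zero in $L^1$ as $t\to\infty$. Hence $u=v$, and letting $x\downarrow0$ gives $z_i=k_i(a,\eta)$.

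The associated homogeneous system is obtained by putting $\eta=0$ and $c=0$. For any of its solutions, the same argument gives $u=0$. Thus $z_1=z_2=D_1=D_2=0$, and the two equations for $u(\cdot,1)$ at $a_2$ give $A_+=A_-=0$. The system is square, so it has a unique solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
By \eqref{eq:b}, $d_1b_1+d_2b_2=1$, and therefore
\[
b_0g(1)=1-b_1-b_2,\qquad b_0g'(1)=-\theta_1b_1-\theta_2b_2,\qquad w_1b_1+w_2b_2=1 .
\]
Also $g(y)\to0$ as $y\downarrow a_1/a_2$. So $W(\cdot,i)$ is bounded and continuous, is $C^1$ on $(a_i,\infty)$, and tends to $1$ at infinity. By the choice of $\nu_\pm$, $\theta_n$ and $w_n$, for $x>a_i$ with $x\neq a_2$,
\[
\tfrac12\sigma_i^2x^2W''(x,i)+(\delta+\sigma_i^2)xW'(x,i)+p_i\big(W(x,j)-W(x,i)\big)=0 .
\]
The left-hand side is the generator of $(x/Y,\eps)$ applied to $W$.

Fix $x>0$ and let $\tau:=\inf\{t\ge0:x/Y_t\le a_{\eps_t}\}$. By It\^o's formula, $W(x/Y_{t\wedge\tau},\eps_{t\wedge\tau})$ is a bounded martingale. Its limit is $0$ on $\{\tau<\infty\}$ and, since $Y_t\to0$, it is $1$ on $\{\tau=\infty\}$. Therefore
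\[
\PP_i(M^a<x)\le W(x,i)=\PP_i(\tau=\infty)\le\PP_i(M^a\le x).
\]
As $W$ is continuous, $W(x,i)=\PP_i(M^a\le x)$, and Proposition~\ref{prop:stat} gives the stated formula. This distribution function is continuous and piecewise $C^1$, so it has a density. The tail estimate follows from $\theta_1<\theta_2$ and $b_2,w_2>0$.
\end{proof}

\end{document}
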